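# A One-Path Proof of Error Back Flow Decay in Dynamical Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of Aussem's theorem that the back-propagated error decays exponentially in a Dynamical Recurrent Neural Network (DRNN) with small weights. From any time step, we jump to the largest of the next $D$ errors, where $D$ is the maximum delay. Each jump yields one factor of the decay rate, and counting the jumps ends the proof. No matrix series, majorizing sequence or separate treatment of the first $D$ steps is needed. The weights may vary in time, and the original constant and exponent are retained.

**Keywords** - Recurrent neural networks, Vanishing gradient, Delay difference equations.

## 1 Introduction

Gradients in recurrent networks tend to fade as they travel backward in time [3, 8]. Aussem [1, Theorem 2] quantified this effect for DRNN, which combine instantaneous feedback with connections of delay up to $D$. If an explicit function $\rho$ of the weight norms is less than 1, the error is bounded by a quantity that shrinks by the factor $\rho$ every $D$ steps. We prove this by following a single path through the unfolded network, a device familiar from lattice models [5, 10].

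Section 2 fixes the model and Section 3 derives the backward recursion, so that no result of [1] is assumed. Section 4 proves the theorem and compares the argument with earlier ones.

## 2 The DRNN Model

The network has $N$ units, a maximum delay $D\ge1$, and a $\mathcal C^1$ activation $g$ applied componentwise. At each step $k=0,\dots,n$ it settles to a fixed point

$$\mathbf v_k=g(\mathbf u_k)+\mathbf i_k,\qquad \mathbf u_k=\sum_{d=0}^{D}(\mathbf W_k^d)^T\mathbf v_{k-d}.\tag{1}$$

Here $\mathbf i_k$ is the input, $\mathbf W_k^d$ is the $N\times N$ weight matrix for delay $d$, and the states before time 0 are given. As in [1], the fixed points are assumed to exist. Write $\mathbf G'_k=\operatorname{diag}g'(\mathbf u_k)$. Terms with a time index beyond $n$ are read as zero.

Fix a vector norm and a compatible matrix norm, so that $\|\mathbf M\mathbf x\|\le\|\mathbf M\|\,\|\mathbf x\|$. Throughout, $\mu>0$ satisfies

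$$\|\mathbf G'_k\mathbf x\|\le\mu\|\mathbf x\|\quad\text{and}\quad\mu\|\mathbf W_k^0\|<1\qquad\text{for all }\mathbf x\text{ and }0\le k\le n.\tag{2}$$

For every $p$-norm the first condition holds with $\mu=\sup|g'|$, which is $\max g'$ for a sigmoid. Both conditions are assumed within the proof in [1].

## 3 The Backprop Recursion

Put $\mathbf A_k=\mathbf I-\mathbf W_k^0\mathbf G'_k$. The triangle inequality gives

$$\|\mathbf A_k\mathbf x\|\ge(1-\mu\|\mathbf W_k^0\|)\,\|\mathbf x\|,\tag{3}$$

so $\mathbf A_k$ is invertible. By the implicit function theorem, (1) defines $\mathbf v_k$ locally as a function of the preceding $D$ states. Its Jacobian with respect to $\mathbf v_{k-d}$ is $(\mathbf A_k^T)^{-1}\mathbf G'_k(\mathbf W_k^d)^T$.

Let $\mathbf e_n=\mathbf d_n-\mathbf v_n$ be the deviation from the target $\mathbf d_n$, and let $E_n=\frac12\mathbf e_n^T\mathbf e_n$. The error vectors are defined by

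$$\mathbf y_k^T=\frac{\partial E_n}{\partial\mathbf v_k}(\mathbf A_k^T)^{-1},\qquad\boldsymbol\delta_k=\mathbf G'_k\mathbf y_k,$$

where the derivative is taken through all later states. In the notation of [1], $n$ is $k_f$ and $\mathbf y_k$ is $\mathbf y_k^{k_f}$. The following recursion is quoted there without proof.

**Theorem 1** - *We have $\mathbf A_n\mathbf y_n=-\mathbf e_n$ and*

$$\mathbf A_k\mathbf y_k=\sum_{d=1}^{D}\mathbf W_{k+d}^d\,\boldsymbol\delta_{k+d},\qquad 0\le k<n.\tag{4}$$

**Proof:** By definition, $\mathbf A_k\mathbf y_k$ is the transpose of $\partial E_n/\partial\mathbf v_k$. For $k=n$ this is $-\mathbf e_n$. For $k<n$ the chain rule gives

$$\frac{\partial E_n}{\partial\mathbf v_k}=\sum_{d=1}^{D}\frac{\partial E_n}{\partial\mathbf v_{k+d}}(\mathbf A_{k+d}^T)^{-1}\mathbf G'_{k+d}(\mathbf W_{k+d}^d)^T=\sum_{d=1}^{D}\boldsymbol\delta_{k+d}^T(\mathbf W_{k+d}^d)^T.\qquad\blacksquare$$

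## 4 Decay of the Error Back Flow

**Theorem 2** (Aussem) - *Under (2), let*

$$a_d=\max_{0\le k<n}\frac{\mu\|\mathbf W_{k+d}^d\|}{1-\mu\|\mathbf W_k^0\|},\qquad\rho=\sum_{d=1}^{D}a_d.$$

*If $\rho<1$, then for all integers $s\ge0$ and $1\le j\le D$ with $sD+j\le n$,*

$$\|\mathbf y_{n-(sD+j)}\|\;\le\;\rho^{s+1}\,\frac{\|\mathbf G'_n\mathbf y_n\|}{\mu}\;\le\;\rho^{s+1}\|\mathbf y_n\|.\tag{5}$$

*If $\|\mathbf G'_n\|<\mu$, the last inequality is strict unless its right-hand side is zero.*

**Proof:** For each $k<n$, choose $k'$ among $k+1,\dots,\min(k+D,n)$ with $\|\boldsymbol\delta_{k'}\|$ largest. By (2), (3) and (4),

$$\|\boldsymbol\delta_k\|\;\le\;\mu\|\mathbf y_k\|\;\le\;\sum_{d=1}^{D}\frac{\mu\|\mathbf W_{k+d}^d\|}{1-\mu\|\mathbf W_k^0\|}\,\|\boldsymbol\delta_{k+d}\|\;\le\;\rho\,\|\boldsymbol\delta_{k'}\|.\tag{6}$$

Start at $k=n-(sD+j)$ and follow the path $k<k'<k''<\cdots$ until it reaches $n$. No jump is longer than $D$, so the path has $m\ge s+1$ jumps. Hence

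$$\mu\|\mathbf y_k\|\le\rho\|\boldsymbol\delta_{k'}\|\le\dots\le\rho^m\|\boldsymbol\delta_n\|\le\rho^{s+1}\|\mathbf G'_n\mathbf y_n\|.$$

Finally, $\|\mathbf G'_n\mathbf y_n\|\le\mu\|\mathbf y_n\|$, strictly if $\|\mathbf G'_n\|<\mu$ and $\mathbf y_n\ne\mathbf 0$. $\blacksquare$

The criterion of [1] for constant weights follows, together with a bound on what is lost by stopping after $sD$ back-propagations.

**Corollary 1** - *Suppose that the weights do not depend on $k$ and that $\mu\sum_{d=0}^D\|\mathbf W^d\|<1$. Then $\rho<1$ and, for every integer $s\ge0$,*

$$\sum_{0\le k<n-sD}\|\boldsymbol\delta_k\|\le\frac{D\,\rho^{s+1}}{1-\rho}\cdot\frac{\mu\|\mathbf e_n\|}{1-\mu\|\mathbf W^0\|}.$$

**Proof:** We have $\rho\le\mu\sum_{d\ge1}\|\mathbf W^d\|/(1-\mu\|\mathbf W^0\|)<1$. Each power of $\rho$ occurs in (5) for at most $D$ time steps, so the sum is at most $\mu\|\mathbf y_n\|D\rho^{s+1}/(1-\rho)$. Now apply (3) to $\mathbf A_n\mathbf y_n=-\mathbf e_n$. $\blacksquare$

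- **Relation to the original statement** - The bound is printed in [1] with a strict sign, and its proof assumes $\|\mathbf G'_k\|<\mu$ and $\mu\|\mathbf W_k^0\|<1$ for all $k$. Under these assumptions Theorem 2 gives the strict bound, except when $\rho=0$ or $\mathbf e_n=\mathbf 0$, where both sides vanish. It needs the strict condition on $\mathbf G'_k$ only at $k=n$.

  Neither assumption can be dropped. Take $N=1$, $g=\tanh$, zero inputs and states, and target 1, so that $\mathbf G'_k=\mu=1$. If $\mathbf W^D=\rho\in(0,1)$ and the other weights vanish, then $\mathbf y_{n-sD}=\rho^s\mathbf y_n$. Strictness then fails, and the rate is seen to be optimal. If instead $D=1$, $\mathbf W^0=-2$ and $\mathbf W^1=6$, the formula gives $\rho=-6<1$, yet $\mathbf y_k=2\mathbf y_{k+1}$ grows backward in time.

- **A weaker condition** - The last step of (6) uses only that the coefficients sum to at most $\rho$ at each $k$. The same proof therefore works with the maximum outside the sum, that is, with

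  $$\rho_*=\max_{0\le k<n}\sum_{d=1}^D\frac{\mu\|\mathbf W_{k+d}^d\|}{1-\mu\|\mathbf W_k^0\|}\le\rho$$

  in place of $\rho$, in both the hypothesis and the conclusion.

- **Comparison with earlier proofs** - Starting from (4), the proof in [1] bounds $\mathbf A_k^{-1}$ by a Neumann series and passes to a scalar inequality with constant coefficients. It then introduces a linear recurrent sequence that majorizes the errors, bounds the initial terms of that sequence, and runs an induction over blocks of length $D$. Here (3) replaces the series, and counting jumps replaces everything involving the auxiliary sequence. (I know the journal version [2] only through its abstract.)

  The shortest alternative I know uses a lemma on difference equations: if each term is at most $\rho$ times the largest of the previous $D$ in norm, then the $t$-th term is at most $\rho^{t/D}$ times the initial maximum. See Berezansky, Braverman and Liz [4] and Sedaghat [9, Lemma 1]. That route still needs an estimate like (6), followed by the lemma's inductive proof, which tracks a window of $D$ bounds. Reaching (5) also requires carrying the exponent $\lceil t/D\rceil$ through the induction, as is done for a rational equation in [7]. The proof above iterates one inequality between two terms, and the rounding comes from the number of jumps being an integer. These arguments are all elementary, and the gain lies in the steps removed.

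- **Related results** - I claim no novelty for the two tools used. Inequality (3) is the usual diagonal dominance estimate, as in Varah [11]. Iterating a finite-range inequality to gain one factor per step appears in Simon's work on correlation decay [10] and in Chulaevsky's "radial descent" [5]. For delayed networks, the shortening of paths by the factor $D$ goes back to Lin et al. [8]. DiPietro et al. [6] expand the gradient over all paths and bound each term, which leaves a sum over paths to be controlled. One path suffices here because the factor $\rho$ in (6) accounts for all $D$ branches at once.

## 5 Conclusion

Aussem's decay bound follows from one norm inequality applied along one path of the unfolded network. The argument covers time-varying weights and instantaneous feedback, and it needs only $\rho_*<1$.
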